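\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }
\newcommand{\pf}{\par\smallskip\noindent{\it Proof.}\ }
\newcommand{\step}[1]{\par\smallskip{\it #1}\ }
\newcommand{\eop}{\hfill$\Box$\par}

\begin{document}

\begin{center}
{\large\bf The uniform rate of kernel density estimators under $\rho$-mixing:\\
a counterexample, and a short proof of the corrected theorem}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract.}
The main theorem of Zhao and Lin (2013) states that a kernel density estimator built on a stationary $\rho$-mixing sample converges uniformly at the i.i.d.\ rate $(|\log h_n|/nh_n)^{1/2}$ when $\rho(1)\le1/4$ and $\sum_i\rho(2^i)<\infty$. We show that this is false, and we give a short elementary proof of a corrected theorem. Let $h_n=n^{-\delta+o(1)}$ with $0<\delta<1$. The i.i.d.\ rate holds almost surely on the whole line if $\rho(n)=O(n^{-\epsilon})$ for some $\epsilon>0$. It can fail under any prescribed bound on $\rho(n)$ that decays more slowly than every power. Under the original summability condition it holds up to a factor $n^{C/\log\log n}$. The $L^p$ rates of the same paper are correct, and we prove them in a few lines under their original hypotheses.

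\smallskip
\noindent{\bf Keywords:} Kernel density estimator; maximal correlation; strong uniform consistency; moment inequality; hidden Markov chain

\noindent{\bf Mathematics Subject Classification:} Primary 62G07, 60G10; Secondary 60E15, 60F15.
}

\section*{1.\quad Introduction}

Let $X_1,X_2,\dots$ be a strictly stationary sequence of real random variables with marginal density $f$. Given a kernel $K$ and bandwidths $h_n>0$, the kernel density estimator (KDE) of Rosenblatt [16] and Parzen [13] is
\[
f_{n,K}(x)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{X_i-x}{h_n}\Big).\tag{1.1}
\]
Our subject is the almost sure (a.s.) bound
\[
\sup_{x\in\mathbb R}\big|f_{n,K}(x)-Ef_{n,K}(x)\big|
=O_{a.s.}\Big[\Big(\frac{|\log h_n|}{nh_n}\Big)^{1/2}\Big].\tag{1.2}
\]

For independent observations this is the exact order; see Stute [18], Gin\'e and Guillou [7], and Einmahl and Mason [6]. For $\phi$-mixing observations with $\sum_i\phi^{1/2}(2^i)<\infty$, Peligrad [14] obtained it on compact sets with an extra factor $(\log n)^{1/2}$. Yu [20] reached optimal rates under $\beta$-mixing. Hansen [8] did so under $\alpha$-mixing of a sufficiently high polynomial order, with conditions on joint densities. We work with the following coefficient, due to Kolmogorov and Rozanov [11]; see Bradley [2] for a survey.

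\head{Definition.}{\it For random elements $U$ and $V$, let $\rho(U,V)$ be the least $r\ge0$ such that
\[
|\Cov(F(U),G(V))|\le r\,\big(\Var F(U)\,\Var G(V)\big)^{1/2}
\]
for all square integrable $F(U)$ and $G(V)$. Put $\rho(n)=\sup_k\rho\big((X_i)_{i\le k},(X_i)_{i\ge k+n}\big)$. The sequence is $\rho$-mixing if $\rho(n)\to0$.}

\medskip
The main theorem of Zhao and Lin [21, Theorem 5.1] asserts (1.2) on compact sets when
\[
\rho(1)\le1/4\qquad\text{and}\qquad\sum_{i=0}^\infty\rho(2^i)<\infty.\tag{1.3}
\]
Their Theorem 5.2 extends this to the whole line when $EX_1^2<\infty$. We know of no other proof and no earlier correction of these statements.

They cannot be proved at their stated strength, because they are false. Theorem 4.1 below gives a sequence with uniform marginals that satisfies (1.3) and violates (1.2) on $[0,1]$. What we prove in their place is Theorem 3.1. It gives (1.2) when $\rho(n)=O(n^{-\epsilon})$ for some $\epsilon>0$, with no condition on $\rho(1)$, on moments or on joint densities. Under (1.3) it gives (1.2) up to a factor $n^{C/\log\log n}$. The counterexample shows that the power decay cannot be relaxed to any rate slower than all powers.

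The proof of Theorem 3.1 uses no martingale approximation, no maximal inequality and no quoted exponential inequality. Its core is a sub-Gaussian bound for moments of order proportional to $\log(1/\rho)$ (Lemma A.3). To obtain it, we cut a sum into two halves and apply the definition of $\rho$ twice: first to a capped hyperbolic cosine, then to a truncated power.

Several ideas are borrowed. Doubling the length of a sum is the classical way to bound moments under $\rho$-mixing; see Ibragimov [10] and Shao [17]. Shao's Rosenthal inequality is the closest predecessor of Lemma A.3, but its constant is not shown to grow like $\sqrt p$, which is what (1.2) requires. Under geometric $\alpha$-mixing, a bound with that growth is given in [5, Proposition 1]. It comes from the Bernstein inequality of Merlev\`ede, Peligrad and Rio [12], whose proof also splits a Laplace transform recursively. The second step of Lemma A.3 adapts the idea of Hoffmann-J{\o}rgensen [9], and the passage from kernels to intervals follows Stute [18]. Assembling an example from independent Markov chains is a method of Bradley; see for instance [3]. Tsirelson [19] has other stationary processes with abnormal moderate deviations.

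Section 2 lists the assumptions. Section 3 proves the corrected theorem and Section 4 constructs the counterexample. Section 5, which the rest does not use, treats the $L^p$ rates. All lemmas are proved in the Appendix.

\section*{2.\quad Notation and assumptions}

Stationary means strictly stationary. We write $\|Y\|_p=(E|Y|^p)^{1/p}$, $\I(\cdot)$ for an indicator and $[z]$ for the integer part of $z$. Constants $C$ do not depend on $n$ and may change from line to line. The sequence $\rho(n)$ is nonincreasing, and $\rho(U,V)$ does not increase when $U$ and $V$ are replaced by functions of them. We use three conditions.

\begin{itemize}
\item[(B)] $h_n=n^{-\delta+o(1)}$ for some $0<\delta<1$.
\item[(C)] The density $f$ is bounded.
\item[(K)] The kernel $K$ is Lipschitz and vanishes outside a bounded interval $(-a,a)$.
\end{itemize}

\head{Remark 1.} Conditions (C) and (K) are (C1) and (K2) of [21]. The bandwidth condition there is $h_n\asymp n^{-\delta}l(n)$, with $l$ slowly varying and $0<\delta\le1$. It implies (B) unless $\delta=1$.

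At $\delta=1$ the bound (1.2) can fail even for independent data. Take $X_i$ i.i.d.\ uniform on $[0,1]$, $K(u)=(1-|u|)^+$ and $h_n=(\log\log n)/n$. With probability tending to one, some interval $((j-1)/n,j/n]$ contains at least $\log n/(2\log\log n)$ of the first $n$ observations [15]. At its centre $f_{n,K}\ge\log n/(4(\log\log n)^2)$ and $Ef_{n,K}\le1$, whereas the rate in (1.2) is $o((\log n)^{1/2})$. We do not consider $\delta=1$ further.

\section*{3.\quad Rates of strong uniform consistency}

One estimate covers both polynomial and logarithmic mixing rates.

\head{Theorem 3.1.}{\it Assume (B), (C), (K) and $\sum_i\rho(2^i)<\infty$. Put $\eta=(1-\delta)/8$ and $\ell_n=\min\{\log n,\,-\log\rho([n^\eta])\}$. There is a constant $C_0$, depending only on $\delta$, such that
\[
\sup_{x\in\mathbb R}\big|f_{n,K}(x)-Ef_{n,K}(x)\big|
=O_{a.s.}\Big[n^{C_0/\ell_n}\Big(\frac{|\log h_n|}{nh_n}\Big)^{1/2}\Big].\tag{3.1}
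\]
The factor $n^{C_0/\ell_n}$ is always $O(n^{2C_0/\log\log n})$. If $\rho(n)=O(n^{-\epsilon})$ for some $\epsilon>0$, it is bounded and (1.2) holds.}

\pf By monotonicity and summability, $(i+1)\rho(2^i)$ is bounded. Hence $\rho(n)=O(1/\log n)$, and $\ell_n\ge\frac12\log\log n$ for large $n$. If $\rho(n)=O(n^{-\epsilon})$, then $\log n=O(\ell_n)$. So only (3.1) needs proof.

Let $b=b(\eta)$ be the constant of Lemma A.3, and put $q=[n^\eta]$ and $p=\ell_n/b$. For large $n$ we have $b\le p\le\log n$ and $\rho(q)\le e^{-bp}$. For an interval $J$ write
\[
\nu_n(J)=\sum_{i=1}^n\big(\I(X_i\in J)-P(X_1\in J)\big).
\]
Call $J$ {\it light} if $P(X_1\in J)\le(2a\sup f+1)h_n$.

\step{Step 1. One light interval.} Cut $\{1,\dots,n\}$ into $2[n/(2q)]$ consecutive blocks of length $q$ and fewer than $2q$ leftover indices. The contribution of a block to $\nu_n(J)$ is centred and bounded by $q$. Its variance is at most $Cqh_n$, by Lemma A.2 with exponent $2$. The contributions of the odd blocks form a stationary sequence whose first mixing coefficient is at most $\rho(q)$, and so do those of the even blocks. Applying Lemma A.3 to both, we get
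\[
\|\nu_n(J)\|_p\le C\big(n^{1/p}\sqrt{pnh_n}+pn^{2\eta}\big)\le Cn^{1/p}\sqrt{nh_n\log n},\tag{3.2}
\]
since $\sqrt{nh_n}=n^{4\eta+o(1)}$. The constant does not depend on $J$.

\step{Step 2. All short intervals.} Partition $\mathbb R$ into $n$ intervals of probability $1/n$ each. Call a union of consecutive ones a grid interval; there are at most $n^2$ of these. By Markov's inequality, $P(|\nu_n(J)|>n^{4/p}\|\nu_n(J)\|_p)\le n^{-4}$. So by (3.2) and the Borel--Cantelli lemma, a.s.\ for all large $n$,
\[
|\nu_n(J)|\le Cn^{5/p}\sqrt{nh_n\log n}\tag{3.3}
\]
for every light grid interval $J$.

Any interval $J$ of length at most $2ah_n$ satisfies $J^-\subset J\subset J^+$ for grid intervals $J^\pm$ whose probabilities differ by at most $2/n$, where $J^-$ may be empty. Both are light once $nh_n\ge2$, and
\[
\nu_n(J^-)-2\le\nu_n(J)\le\nu_n(J^+)+2.
\]
Thus (3.3) holds for all such $J$, with a larger $C$.

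\step{Step 3. The kernel.} By (K), $K(u)=\int_{-a}^aK'(s)\I(s<u\le a)\,ds$ for every $u$, with $K'$ bounded. Therefore
\[
f_{n,K}(x)-Ef_{n,K}(x)=\frac1{nh_n}\int_{-a}^aK'(s)\,\nu_n\big((x+sh_n,\,x+ah_n]\big)\,ds .
\]
Since $|\log h_n|\sim\delta\log n$, (3.3) gives (3.1) with $C_0=5b$.\eop

\section*{4.\quad Failure of the i.i.d.\ rate under slower mixing}

The example hides a two-state switch in each of many small cells. While a switch is on, it tilts the density in its cell slightly. It almost always goes off before the data can detect the tilt, which keeps $\rho$ small. But there are so many cells that some switch stays on during the whole sample.

\head{Theorem 4.1.}{\it Assume (B) and (K), with $K\not\equiv0$. Let $r(1),r(2),\dots$ be positive numbers such that $g^\epsilon r(g)\to\infty$ as $g\to\infty$, for every $\epsilon>0$. Then there is a stationary sequence $(X_i)$, with $X_1$ uniform on $[0,1]$ and $\rho(g)\le r(g)$ for all $g\ge1$, such that
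\[
\limsup_{n\to\infty}\Big(\frac{nh_n}{|\log h_n|}\Big)^{1/2}\sup_{0\le x\le1}\big|f_{n,K}(x)-Ef_{n,K}(x)\big|=\infty\quad a.s.\tag{4.1}
\]
For $r(g)=\frac14(1+\log g)^{-2}$ this sequence satisfies (1.3). Hence Theorems 5.1 and 5.2 of [21] are false.}

\pf Fix a function $\psi$ that vanishes outside $(-a,a)$ and satisfies
\[
|\psi|\le1,\qquad\int\psi=0,\qquad\kappa:=\int\psi K>0.
\]
Since $K$ is not constant on $(-a,a)$, a small multiple of $K-\frac1{2a}\int K$ on that interval will do. Put $\gamma=\delta/4$.

We shall choose integers $n_1<n_2<\cdots$. At {\it level} $k$ we write $n=n_k$, $h=h_{n_k}$ and
\[
w=n^{-\gamma},\qquad s=\frac{\gamma\log n}{n},\qquad\theta=\Big(\frac{k\log n}{nh}\Big)^{1/2}.
\]
Finitely many requirements will be placed on each $n_k$. Each holds, for fixed $k$, as soon as $n_k$ is large enough.

\step{Step 1. Construction.} Level $k$ has $[n^{3\gamma}]$ cells, which are open intervals of length $2ah$. We require that $w,\theta\le1/2$, that $2/n\le s<1$, and that these cells have total length at most $2^{-k-1}$. This is possible by (B). Place the cells of all levels disjointly in $[0,1]$ and list them as $J_1,J_2,\dots$. Let $x_v$ be the centre of $J_v$. With the parameters of its level, put
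\[
\psi_v(x)=\theta\,\psi\Big(\frac{x-x_v}{h}\Big),\qquad w_v=w,\qquad
\pi_v=\frac{|J_v|}{1-\sum_{u<v}|J_u|}\le2|J_v|.
\]
For $z\in\{0,1\}$, let $Q^v_z$ be the probability law with mass $1-\pi_v$ at a blank symbol $*$ and with density
\[
\frac{\pi_v}{|J_v|}\big(1+(z-w_v)\psi_v(x)\big),\qquad x\in J_v.
\]

Independently for each $v$, form two sequences indexed by $i\in\mathbb Z$. The switch $(Z^v_i)$ is the stationary chain on $\{0,1\}$ that at each step is redrawn from the Bernoulli$(w)$ law with probability $s$, and otherwise keeps its value. Given the switch, the outputs $O^v_i$ are independent, with law $Q^v_z$ when $Z^v_i=z$. Independently of all these, let $W_i$ be i.i.d.\ uniform on $[0,1]\setminus\bigcup_vJ_v$.

Define $X_i$ to be the first non-blank term of $O^1_i,O^2_i,\dots$, or $W_i$ if all are blank. This sequence is stationary. Let $\mathscr Z$ be the $\sigma$-field generated by all the switches. Since $\pi_v\prod_{u<v}(1-\pi_u)=|J_v|$, given $\mathscr Z$ the $X_i$ are independent with densities
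\[
1+\sum_v(Z^v_i-w_v)\psi_v(x),\qquad0\le x\le1.\tag{4.2}
\]
These lie between $1/2$ and $3/2$. Their expectation is $1$, so $X_i$ is uniform.

\step{Step 2. The mixing rate.} For a cell $J_v$ of level $k$,
\[
\int\Big(\frac{dQ^v_1}{dQ^v_0}-1\Big)^2dQ^v_0\le2\pi_v\theta^2\le\frac{8ak\log n}{n}=:\chi .
\]
Apply Lemma A.4 with $T=\gamma\log n/(s+\chi)$. For this choice
\[
we^{\chi T}=e^{-sT}=n^{-4\beta},\qquad\text{where}\quad\beta=\frac{\gamma^2}{4(\gamma+8ak)}\in(0,1).
\]
Note that $\beta$ does not depend on $n$. Since $e^{-sg/2}\le e^{-g/n}\le(n/g)^\beta$, the lemma gives
\[
\rho\big((O^v_i)_{i\le0},(O^v_i)_{i\ge g}\big)\le\sqrt2\,n^{-2\beta}e^{-sg/2}\le\sqrt2\,n^{-\beta}g^{-\beta}.\tag{4.3}
\]
By hypothesis $\inf_gg^\beta r(g)>0$. So we may require $n_k$ to be so large that the right side of (4.3) is at most $r(g)$ for all $g\ge1$. The sequences $W,O^1,O^2,\dots$ are independent, and $X_i$ is a function of their values at time $i$. Lemma A.1 therefore gives $\rho(g)\le r(g)$.

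\step{Step 3. The deviation.} Let $A_k\in\mathscr Z$ be the event that some switch of level $k$ equals $1$ at all times $1,\dots,n$. Each of these $[n^{3\gamma}]$ independent switches does so with probability at least $w(1-s)^n\sim n^{-2\gamma}$. We may thus require $P(A_k^c)\le2^{-k}$.

Condition on $\mathscr Z$, and on $A_k$ let $v$ be the index of the first such switch. The function $K((\cdot-x_v)/h)$ vanishes outside $J_v$. So the deterministic function $Ef_{n,K}$ takes the value $\int K$ at $x_v$, while (4.2) gives
\[
E\big(f_{n,K}(x_v)\mid\mathscr Z\big)-\int K=(1-w)\kappa\theta\ge\frac{\kappa\theta}2,\qquad
\Var\big(f_{n,K}(x_v)\mid\mathscr Z\big)\le\frac{3\int K^2}{2nh}.
\]
By Chebyshev's inequality, the conditional probability that $f_{n,K}(x_v)-\int K<\kappa\theta/4$ is at most $24\int K^2/(\kappa^2k\log n)$. We require this to be at most $2^{-k}$.

By the Borel--Cantelli lemma, a.s.\ for all large $k$ the expression in (4.1) at $n=n_k$ is at least $\frac\kappa4(k\log n/|\log h|)^{1/2}$. This tends to infinity with $k$.\eop

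\head{Remark 2.} Assume (B), (C) and (K), with $K\not\equiv0$. Let $r(n)>0$, and suppose that $-\log r(n)/\log n$ has a limit in $[0,\infty]$. By Theorems 3.1 and 4.1, the condition $\rho\le r$ guarantees (1.2) if and only if that limit is positive. When it is zero, we have not determined the exact size of the extra factor.

\head{Remark 3.} In the proof of [21, Theorem 5.1], the facts (F1)--(F3) are asserted almost surely for one point of a net. The union bound (5.30) there uses them at polynomially many points at once, and omits their exceptional probabilities. That proof also uses, in (5.11) and (5.13), a bound on the conditional density given the past. Adding such a bound to the hypotheses would not save the theorem: by (4.2), our example has conditional densities at most $3/2$.

\section*{5.\quad Convergence rates in $L^p$}

The next result is Theorems 4.1 and 4.2 of [21], at their full strength.

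\head{Theorem 5.1.}{\it Let $p\ge2$ and $\sum_i\rho^{2/p}(2^i)<\infty$. Assume (C), that $nh_n\to\infty$, and that $K$ is bounded and integrable. Then both
\[
\sup_{x\in\mathbb R}\|f_{n,K}(x)-Ef_{n,K}(x)\|_p\quad\text{and}\quad
\Big(\int\|f_{n,K}(x)-Ef_{n,K}(x)\|_p^p\,dx\Big)^{1/p}
\]
are $O\big((nh_n)^{-1/2}\big)$.}

\pf Put $\mu_n(x)=nE|K((X_1-x)/h_n)|$. Both $\sup\mu_n$ and $\int\mu_n$ are at most $Cnh_n$. Since $K$ is bounded, Lemma A.2 gives
\[
(nh_n)^p\|f_{n,K}(x)-Ef_{n,K}(x)\|_p^p\le C\big(\mu_n(x)^{p/2}+\mu_n(x)\big)\le C(nh_n)^{p/2-1}\mu_n(x).
\]
Take the supremum over $x$, or integrate.\eop

\head{Remark 4.} The central limit theorems [21, Theorems 3.1 and 3.2] do need further hypotheses. Let $X_i$ repeat $X_{i-1}$ with probability $1/4$, and otherwise be a fresh standard normal variable. Then $\rho(g)=4^{-g}$, and $\Cov(F(X_1),F(X_{1+g}))=4^{-g}\Var F(X_1)$ for every bounded $F$. So the normalized variances converge to $5/3$ times the values stated there. The normalized fourth moments are bounded by Lemma A.2, so the stated limit laws cannot hold. For asymptotic normality of KDEs under $\rho$-mixing, see Bradley [1].

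\section*{Appendix}

The first two lemmas are known, and we include proofs to keep the paper self-contained. Lemma A.1 is due to Cs\'aki and Fischer [4]. Lemma A.2 is the stationary case of an inequality of Shao [17]; Theorem 3.1 needs only its classical case $p=2$.

\head{Lemma A.1.}{\it If the pairs $(U_j,V_j)$, $j\ge1$, are independent and $\rho(U_j,V_j)\le r$ for each $j$, then $\rho\big((U_j)_j,(V_j)_j\big)\le r$.}

\pf Take two pairs, and centred $F=F(U_1,U_2)$ and $G=G(V_1,V_2)$. Let $\bar F$ and $\bar G$ be their conditional expectations given $(U_2,V_2)$. By independence, $\bar F$ is a function of $U_2$ and $\bar G$ is a function of $V_2$. Using the hypothesis conditionally for the first pair and directly for the second,
\begin{align*}
|EFG|&\le|E(F-\bar F)(G-\bar G)|+|E\bar F\bar G|\\
&\le r\|F-\bar F\|_2\|G-\bar G\|_2+r\|\bar F\|_2\|\bar G\|_2\le r\|F\|_2\|G\|_2 .
\end{align*}
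Induction handles finitely many pairs, and functions of finitely many coordinates are dense in $L^2$.\eop

\head{Lemma A.2.}{\it Let $p\ge2$, and let $(Y_i)$ be stationary and centred, with $\|Y_1\|_p<\infty$ and $\sum_i\rho^{2/p}(2^i)\le R$. Then $S_n=Y_1+\dots+Y_n$ satisfies
\[
\|S_n\|_p\le C\big(n^{1/2}\|Y_1\|_2+n^{1/p}\|Y_1\|_p\big),
\]
where $C$ depends only on $p$ and $R$.}

\pf By the binary expansion of $n$ and Minkowski's inequality, it is enough to bound $A_m=\|S_m\|_p$ for $m=2^j$. Put $g=2^{[j/(2p)]}$ and $r_j=\rho(g)$, so that $\sum_jr_j^{2/p}\le C$. Let $U=S_m$ and $V=S_{2m+g}-S_{m+g}$. Since $S_{2m}-U-V$ is a signed sum of $2g$ of the $Y_i$,
\[
A_{2m}\le\|U+V\|_p+2m^{1/(2p)}\|Y_1\|_p.\tag{A.1}
\]
If $p=2$, then $\|U+V\|_2\le\sqrt{2(1+r_j)}\,A_m$. Divide (A.1) by $\sqrt{2m}$ and iterate to get $A_m\le C\sqrt m\,\|Y_1\|_2$.

Now let $p>2$. On functions $F$ of $V$, the map $F\mapsto E(F\mid U)-EF$ has norm at most $r_j$ in $L^2$ and at most $2$ in $L^\infty$. By the Riesz--Thorin theorem its norm in $L^p$ is at most $2r_j^{2/p}$. H\"older's inequality then gives
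\[
E|U|^{p-1}|V|\le A_m^{p-1}\big(\|S_m\|_2+2r_j^{2/p}A_m\big),
\]
and the same holds with $U$ and $V$ exchanged. Combine this with the case $p=2$ and with $|u+v|^p\le|u|^p+|v|^p+C(|u|^{p-1}|v|+|u||v|^{p-1})$. Since $(2A^p+A^{p-1}x)^{1/p}\le2^{1/p}A+x$ for $A,x\ge0$, we obtain
\[
\|U+V\|_p\le2^{1/p}\big(1+Cr_j^{2/p}\big)A_m+C\sqrt m\,\|Y_1\|_2 .
\]
Insert this in (A.1), divide by $(2m)^{1/p}$ and iterate.\eop

\medskip
In the next lemma the constant does not depend on $p$.

\head{Lemma A.3.}{\it For each $0<\eta\le1/4$ there are constants $b\ge2$ and $C$, depending only on $\eta$, with the following property. Let $p\ge b$, and let $(\xi_i)$ be stationary and centred, with $|\xi_1|\le B$, $E\xi_1^2\le\sigma^2$ and $\rho(1)\le e^{-bp}$. Then for all $N\ge1$,
\[
\|\xi_1+\dots+\xi_N\|_p\le C\big(\sigma\sqrt{pN}\,N^{1/p}+BpN^\eta\big).
\]}

\pf We may assume $B>0$. Choose $b\ge2$ with $2^{1/b}+3e^{-b/4}\le2^\eta$, and put $L=bp/2\ge p$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and let $T_m=\sum_{i\le m}(\xi_i-\xi_i')$. By Jensen's inequality it is enough to bound $A_m=\|T_m\|_p$. By binary expansion we may take $m$ to be a power of $2$.

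The halves $U=T_m$ and $V=T_{2m}-T_m$ have the same symmetric law, and $\rho(U,V)\le e^{-2L}$ by Lemma A.1. Hence, whenever $F(U)\in L^2$,
\[
EF(U)F(V)\le\big(EF(U)\big)^2+e^{-2L}\Var F(U).\tag{A.2}
\]

\step{Step 1. A tail bound at one level.} Define
\[
G(u)=\cosh\big(\min(|u|,L)\big),\qquad H(u)=\sinh(u)\,\I(|u|\le L).
\]
Then
\[
G(u+v)\le G(u)G(v)+H(u)H(v).\tag{A.3}
\]
For $|u|,|v|\le L$ this follows from the addition formula for $\cosh$. Otherwise $H(u)H(v)=0$, and $G(u)G(v)\ge\cosh L\ge G(u+v)$.

Fix $0<\lambda\le1/(2B)$ and put $M_m=EG(\lambda T_m)\ge1$. By symmetry, $EH(\lambda U)=0$. Since $H^2\le G^2-1$, we have $(G-1)^2+H^2\le2G(G-1)\le2e^L(G-1)$, and so
\[
\Var G(\lambda U)+\Var H(\lambda U)\le2e^L(M_m-1).
\]
Take expectations in (A.3), and use (A.2) and $2e^{-L}\le1/p$:
\[
M_{2m}\le M_m^2+(M_m-1)/p\le M_m^{2+1/p}.
\]
The last step holds because $M^2(M^{1/p}-1)\ge(M\log M)/p\ge(M-1)/p$ for $M\ge1$.

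As $\cosh u\le1+u^2$ for $|u|\le1$, we have $M_1\le\exp(2\lambda^2\sigma^2)$. Also $2+1/p\le2^{1+1/p}$. Hence $M_m\le\exp(2\lambda^2\sigma^2m^{1+1/p})$. For a given $m$, choose
\[
\lambda=L/t_m,\qquad t_m=2\sigma\big(Lm^{1+1/p}\big)^{1/2}+2BL .
\]
Then $M_m\le e^{L/2}$, and Markov's inequality gives
\[
P(|T_m|>t_m)\le M_m/\cosh L\le2e^{-L/2}.\tag{A.4}
\]

\step{Step 2. From that level to the $p$th moment.} Let $F(u)=|u|^{p/2}\I(|u|>t_m)$. Either $\min(|U|,|V|)\le t_m$, or both $|U|$ and $|V|$ exceed $t_m$. In both cases
\[
|U+V|\le\max(|U|,|V|)+\big(F(U)F(V)\big)^{1/p}+t_m .
\]
The maximum has $L^p$ norm at most $2^{1/p}A_m$. By (A.2), the Cauchy--Schwarz inequality and (A.4),
\[
EF(U)F(V)\le\big(P(|U|>t_m)+e^{-2L}\big)A_m^p\le3e^{-bp/4}A_m^p .
\]
Therefore
\[
A_{2m}\le\big(2^{1/p}+3e^{-b/4}\big)A_m+t_m\le2^\eta A_m+t_m .
\]
Iterate from $A_1\le2B$ and sum two geometric series. For $m=2^j$ this gives
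\[
A_m\le m^\eta\Big(2B+\sum_{i<j}2^{-i\eta}\,t_{2^i}\Big)\le C\big(\sigma\sqrt{pm}\,m^{1/p}+Bpm^\eta\big),
\]
as required.\eop

\medskip
The last lemma is used only for the counterexample.

\head{Lemma A.4.}{\it Let $0<w,s<1$. Let $(Z_i)_{i\in\mathbb Z}$ be the stationary chain on $\{0,1\}$ that at each step is redrawn from the Bernoulli$(w)$ law with probability $s$, and otherwise keeps its value. Given $(Z_i)$, let the $O_i$ be independent with laws $Q_{Z_i}$, where $Q_1\ll Q_0$ and $\int(dQ_1/dQ_0-1)^2dQ_0\le\chi$. Then for all $g\ge1$ and $T>0$,
\[
\rho\big((O_i)_{i\le0},(O_i)_{i\ge g}\big)^2\le e^{-sg}\big(e^{-sT}+we^{\chi T}\big).
\]}

\pf Let $F$ and $G$ be functions of $(O_i)_{i\le0}$ and $(O_i)_{i\ge g}$ respectively, each with mean $0$ and variance $1$. Put $\zeta_i=(Z_i-w)/\sqrt{w(1-w)}$. Since $Z_g$ takes two values, $E(G\mid Z_g)=c\,\zeta_g$ with $|c|\le1$. Also $E(\zeta_g\mid Z_0)=(1-s)^g\zeta_0$. By the Markov property,
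\[
|EFG|\le(1-s)^g\,|EF\zeta_0|.\tag{A.5}
\]

Let $1-\tau$ be the last redrawing time not later than $0$. Then $\tau\ge1$ and $P(\tau>T)\le(1-s)^{T-1}$. Let $\mathscr G$ be generated by $\tau$ and $(O_i)_{i\le-\tau}$. Given $\mathscr G$, the variable $Z_0$ is Bernoulli$(w)$. Given also $Z_0=z$, the outputs $O_{1-\tau},\dots,O_0$ are i.i.d.\ with law $Q_z$; write $E_z$ for this conditional expectation. The likelihood ratio $\Lambda=dQ_1^{\otimes\tau}/dQ_0^{\otimes\tau}$ satisfies $E_0(\Lambda-1)^2\le(1+\chi)^\tau\le e^{\chi\tau}$. Hence
\begin{align*}
\big(E(F\zeta_0\mid\mathscr G)\big)^2&=w(1-w)(E_1F-E_0F)^2=w(1-w)\big(E_0[F(\Lambda-1)]\big)^2\\
&\le we^{\chi\tau}(1-w)E_0F^2\le we^{\chi\tau}E(F^2\mid\mathscr G).
\end{align*}
The left side is also at most $E(F^2\mid\mathscr G)$, because $E(\zeta_0^2\mid\mathscr G)=1$. By the Cauchy--Schwarz inequality,
\[
(EF\zeta_0)^2\le E\min(1,we^{\chi\tau})\le(1-s)^{T-1}+we^{\chi T}.
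\]
Insert this in (A.5), and use $2g-1\ge g$ and $1-s\le e^{-s}$.\eop

\section*{References}
{\footnotesize
\begin{itemize}\setlength{\itemsep}{0pt}
\item[{[1]}] Bradley, R. C. (1983). Asymptotic normality of some kernel-type estimators of probability density. Statist. Probab. Lett. 1, 295--300.
\item[{[2]}] Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. Probab. Surv. 2, 107--144.
\item[{[3]}] Bradley, R. C. (2014). On mixing properties of reversible Markov chains. arXiv:1403.4895.
\item[{[4]}] Cs\'aki, P., and Fischer, J. (1963). On the general notion of maximal correlation. Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl. 8, 27--51.
\item[{[5]}] Dedecker, J., Kroll, M., Merlev\`ede, F., and Wendler, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.
\item[{[6]}] Einmahl, U., and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist. 33, 1380--1403.
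\item[{[7]}] Gin\'e, E., and Guillou, A. (2002). Rates of strong uniform consistency for multivariate kernel density estimators. Ann. Inst. H. Poincar\'e Probab. Statist. 38, 907--921.
\item[{[8]}] Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. Econometric Theory 24, 726--748.
\item[{[9]}] Hoffmann-J{\o}rgensen, J. (1974). Sums of independent Banach space valued random variables. Studia Math. 52, 159--186.
\item[{[10]}] Ibragimov, I. A. (1975). A note on the central limit theorem for dependent random variables. Theory Probab. Appl. 20, 135--141.
\item[{[11]}] Kolmogorov, A. N., and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204--208.
\item[{[12]}] Merlev\`ede, F., Peligrad, M., and Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In High Dimensional Probability V, IMS Collections 5, 273--292.
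\item[{[13]}] Parzen, E. (1962). On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065--1076.
\item[{[14]}] Peligrad, M. (1992). Properties of uniform consistency of the kernel estimators of density and of regression functions under dependence assumptions. Stoch. Stoch. Reports 40, 147--168.
\item[{[15]}] Raab, M., and Steger, A. (1998). ``Balls into bins'': a simple and tight analysis. Lecture Notes in Comput. Sci. 1518, 159--170.
\item[{[16]}] Rosenblatt, M. (1956). Remarks on some nonparametric estimates of a density function. Ann. Math. Statist. 27, 832--837.
\item[{[17]}] Shao, Q. M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. Ann. Probab. 23, 948--965.
\item[{[18]}] Stute, W. (1982). A law of the logarithm for kernel density estimators. Ann. Probab. 10, 414--422.
\item[{[19]}] Tsirelson, B. (2012). Moderate deviations on different scales: no relations. arXiv:1207.4865.
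\item[{[20]}] Yu, B. (1993). Density estimation in the $L^\infty$ norm for dependent data with applications to the Gibbs sampler. Ann. Statist. 21, 711--735.
\item[{[21]}] Zhao, Y., and Lin, Z. (2013). Limit theorems for kernel density estimators under dependent samples. arXiv:1305.5882.
\end{itemize}}

\end{document}
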